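# The Label Complexity of Doubly Active Learning: Finding Good Workers without Gaps or Redundancy

Claude

*Autonomous unpublished manuscript*

## Abstract

In doubly active learning, a learner chooses both the samples to be labeled and the crowd workers who label them, without knowing how accurate the workers are. For linear classifiers under Tsybakov noise, Liu and Wang match the best worker's rate after paying an overhead that diverges when two leading workers are nearly tied. We give an explicit, gap-free formula for the label complexity in terms of the workers' accuracies. A parameter-free algorithm, `Boot_DAL`, attains it up to logarithmic factors while buying at most one label per sample. For every crowd, we prove a matching lower bound for all learners of this kind. In the worst case over crowds, not knowing the best of $N$ workers costs order $N\sqrt d$ labels in dimension $d$, and redundant assignments cannot reduce this cost.

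## Introduction

An active learner that relies on a crowd faces a circular problem. It needs good workers to learn a classifier, and it needs something close to ground truth to recognize good workers.

Liu and Wang break the circle by giving each sample to two workers and running a bandit algorithm on their agreement. Their main theorem (Theorem 2 of their paper) gives the best worker's rate, with the budget $T$ reduced by $\tilde O(\sum_{i>1}\Delta_i^{-2})$. Here $\Delta_i$ is the gap between the agreement probabilities of the best and the $i$-th best worker. The bound is vacuous near ties. The method also needs a known lower bound on the gaps and a sufficiently accurate crowd, and no lower bound is given.

In this paper we determine the budget that is needed. Let $s_1\ge\dots\ge s_N$ be the workers' *skills*, where accuracy $p$ means skill $2p-1$. Let $\mu,\alpha$ be the noise parameters, and put $L=d(\mu/\epsilon)^{2\alpha}$. Up to logarithmic factors, the number of labels needed for excess error $\epsilon$, with one label per sample, is
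$$T^*(\epsilon)=\max_{\sqrt d\le I\le L}\Psi(I),\qquad \Psi(I)=\min_{j:\,s_j>0}\frac{I+(N/j)\max\{1,d/I\}}{\mu^2s_j^2}.\tag{1}$$
Think of $I$ as the information gathered so far about the classifier. To double it, the learner screens $N/j$ workers to find one of the best $j$, and then buys labels from her. Screening becomes cheaper as $I$ grows. The label complexity is the cost of the most expensive doubling.

Our upper bound holds for every isotropic log-concave marginal and uses no knowledge of the skills, the gaps or the noise parameters. Our lower bound holds for the Gaussian marginal, even if the learner knows the sorted list of skills. Technical proofs appear in the supplementary material.

## Related works

**Active learning:** The single-oracle rate $(d/T)^{1/2\alpha}$ comes from margin-based learning (Balcan *et al.* 2007; Balcan and Long 2013). The noise-adaptive version is due to Wang and Singh (2016), and our last phase is their algorithm. Zhang and Li (2021) give polynomial-time algorithms with weaker excess error rates. These works do not select workers.

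**Active worker selection:** The closest work is that of Liu and Wang. For passive realizable learning, Heinecke and Reyzin (2019) build a gold set by majority vote and use it to find a nearly best worker. Their bound is gap-free, but it requires a crowd whose majority is reliable. Awasthi *et al.* (2017) assume that a fraction of the workers is perfect. Grading workers with a learned model is an established idea (Dekel and Shamir 2009; Khetan *et al.* 2018). To our knowledge, its optimal adaptive cost was not known. We borrow the sampling of arms in brackets from Katz-Samuels and Jamieson (2020) and Zhao *et al.* (2023).

**Testing before learning:** A linear signal can be detected from about $\sqrt d$ labels (Balcan *et al.* 2012; Dicker 2014; Kong and Valiant 2018). Our first round uses their statistic. The matching lower bounds in that literature concern passive samples. For actively chosen samples, Balcan *et al.* (2012) prove $\tilde\Omega(d^{1/3})$ in the pool model. We need a $\sqrt d$ bound for streams, and it must track what the learner finds out from other workers.

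## Problem formulation

Let $X\in\mathbb R^d$, $d\ge2$, be isotropic and log-concave. Let $Y\in\{\pm1\}$, $\eta(x)=\Pr[Y=1\mid X=x]$ and $\mathrm{err}(f)=\Pr[f(X)\ne Y]$. The Bayes classifier is $f^*(x)=\mathrm{sgn}(w^*\cdot x)$ with $\|w^*\|=1$. We identify unit vectors with their classifiers and write $\theta(w,w')$ for the angle between them.

**Tsybakov noise condition.** Fix $\alpha\in(0,1)$ and $\mu\in(0,1]$. Put $\gamma=\alpha/(1-\alpha)$ and $\phi(x,w)=\arcsin(w\cdot x/\|x\|)$. We assume
$$|2\eta(x)-1|\ge\psi(x,w^*):=\min\{1,\ \mu(\sqrt d\,|\phi(x,w^*)|)^\gamma\}.\tag{2}$$
Liu and Wang assume $|\eta-1/2|\ge\mu_0|\phi|^\gamma$. This is (2) with $\mu=2\mu_0d^{-\gamma/2}$, and it forces $\mu\le d^{-\gamma/2}$.

The letters $c,C$ denote positive constants that depend only on $\alpha$ and may change between occurrences.

**Lemma 1.** *Under (2):*

*(a) $\mathrm{err}(w)-\mathrm{err}(w^*)\ge c\mu\,\theta(w,w^*)^{1+\gamma}$ for every unit $w$.*

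*(b) The vector $v^*=\mathbb E[YX]$ has norm at least $c\mu$.*

*(c) Suppose two instances share a marginal and satisfy (2) with Bayes vectors $w,w'$. If one classifier has excess error at most $\epsilon$ on both, then $\theta(w,w')\le C(\epsilon/\mu)^{1-\alpha}$.*

### The data request procedure

At step $t$ the learner sees a fresh sample $x_t$ and sends it to a possibly empty set of distinct workers. Each answer costs one unit of the budget $T$. The learner is *non-redundant* if it sends each sample to at most one worker.

Liu and Wang allow a new crowd in each of $O(\log T)$ stages. We work with one crowd. Applying our upper bounds to their first stage alone costs only a logarithmic factor.

### Worker error model

Worker $i$ reports $Y^{(i)}=Y$ with probability $(1+s(i))/2$ and $-Y$ otherwise. The flips are independent of everything else, and $s(i)\in[0,1]$. Thus
$$\mathbb E[Y^{(i)}\mid X=x]=s(i)(2\eta(x)-1).$$
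We write $s_1\ge\dots\ge s_N$ for the sorted skills and assume $s_1>0$. Define the *start-up cost*
$$\Gamma=\max_{\sqrt d\le I\le d}\Psi(I).$$
Since $\Psi$ increases on $[d,\infty)$, we have $T^*(\epsilon)=\max\{\Gamma,\Psi(L)\}$ for $\epsilon\le\mu$.

## A meta-algorithm for bootstrapped worker selection

The algorithm has three ingredients: a margin-based learner, two ways to score a worker, and a tournament. In this section and the next, $\ell=10+\log(dNT/\delta)$, where $\delta\in(0,1)$ is the failure probability.

### `Margin`: learning from one worker

> **Algorithm 1 (`Margin`)**, after Wang and Singh (2016)
>
> Set $E=\lceil\ell^2\rceil$ and $r_k=2^{3-k}$. Take any unit $w_0$. For $k=1,\dots,E$:
> 1. Query the next $\lfloor T/2E\rfloor$ samples with $|w_{k-1}\cdot x|\le3\ell^2r_k$.
> 2. Let $w_k$ minimize the number of mistakes on them, subject to $\theta(w,w_{k-1})\le r_k$.
>
> Output $w_E$.

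**Lemma 2.** *Let $T\ge\ell^3$, and suppose the answers come from a worker of skill $\sigma>0$. With probability at least $1-\delta/2$, `Margin` reads $e^{O(\ell^2)}$ samples and*
$$\mathrm{err}(w_E)-\mathrm{err}(f^*)\le\ell^C\mu^{-\frac{1-\alpha}{\alpha}}\Big(\frac d{\sigma^2T}\Big)^{\frac1{2\alpha}}.$$

It therefore suffices to find a worker whose skill is within a constant factor of the target. This is why gaps play no role.

### Scoring a worker without ground truth

Let $\bar Z_n(i)$ be the average of $Y^{(i)}X$ over $n$ fresh samples. Its mean is $s(i)v^*$, so all workers point in the same direction.

We say that a score has *cost* $H\ge1$ if there is $a>0$ such that, for each $i$ and $n$,
$$|\mathrm{score}_n(i)/a-s(i)|\le\sqrt{H/n}$$
except with probability $e^{-8\ell}$. The algorithm needs to know neither $a$ nor $H$.

**Lemma 3.** *(a) The self-score $\sqrt{(\bar Z_n(i)\cdot\bar Z'_n(i))_+}$, computed from two independent batches, has cost $C\ell^2\sqrt d/\mu^2$.*

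*(b) There is a constant $C_*$ with the following property. Let $1\le I\le d$ and $v=\bar Z_{n_0}(i_0)$, where $n_0\mu^2s(i_0)^2\ge C_*\ell^2I$. Except with probability $e^{-8\ell}$ over $v$, the score $v\cdot\bar Z_n(i)$ has cost $C\ell^2d/(I\mu^2)$.*

*Proof.* Write $\bar Z_n(i)=s(i)v^*+e$. Unit projections of $X$ are sub-exponential. By Bernstein's inequality, for a fixed unit $u$,
$$|u\cdot e|\le C\ell/\sqrt n\tag{3}$$
except with probability $e^{-10\ell}$. Applying this to each coordinate gives $\|e\|\le C\ell\sqrt{d/n}$.

(a) Put $z=s(i)\|v^*\|$ and $y=\bar Z_n\cdot\bar Z'_n$. Apply (3) to $e$ and $e'$ in the direction of $v^*$, and to $e$ in the direction of $e'$. This gives $|y-z^2|\le2z\lambda+\lambda^2$ with $\lambda=C\ell d^{1/4}/\sqrt n$. Hence
$$|\sqrt{y_+}-z|\le\min\{|y-z^2|/z,\ |y-z^2|^{1/2}\}\le3\lambda.$$
Take $a=\|v^*\|$ and use Lemma 1(b).

(b) Put $z=s(i_0)\|v^*\|$. For large $C_*$, the bound in (3) at $n_0$ is at most $z/(2\sqrt I)$. So $v\cdot v^*\ge z\|v^*\|/2$ and $\|v\|\le2z\sqrt{d/I}$. It follows that $v\cdot v^*/\|v\|\ge c\mu\sqrt{I/d}$. Take $a=v\cdot v^*$ and apply (3) in the direction of $v$. □

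### `Tournament`: competing with every rank

> **Algorithm 2 (`Tournament`)**, given a score and an integer $n\ge1$
>
> 1. For each $m\in\{1,2,4,\dots,2^{\lceil\log_2N\rceil}\}$ with $m\le n$, draw $\lceil10\ell\rceil m$ workers uniformly with replacement. Score each with batch size $\lfloor n/m\rfloor$ and keep the top scorer.
> 2. Score the kept workers afresh with batch size $n$. Return the top scorer.

**Lemma 4.** *`Tournament` uses at most $41\ell^2n$ labels. If the score has cost $H$, then except with probability $e^{-6\ell}$ the returned worker has skill at least $s_j-6\sqrt{HN/(jn)}$ for every $j$.*

*Proof.* There are at most $2\ell$ brackets, and a score uses at most two batches. This gives the label count.

Fix $j$ and take $m\in[N/j,2N/j)$. If $m>n$, the claimed bound is negative. Otherwise bracket $m$ contains one of the best $j$ workers, except with probability $e^{-10\ell}$. If all scores are accurate, its winner has skill at least $s_j-2\sqrt{2Hm/n}$. Step 2 loses at most $2\sqrt{H/n}$ more. A union bound over $j$ and the at most $T$ scores finishes the proof. □

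### The meta-algorithm

> **Algorithm 3 (`Boot_DAL`)**, given $d,N,T,\delta$
>
> 1. Set $n=\lfloor T/(200\ell^3)\rfloor$. Let $i_0$ be the output of `Tournament` with the self-score.
> 2. For $r=0,\dots,\lceil\log_2d\rceil$, compute $v_r=\bar Z_n(i_r)$ on fresh samples. Let $i_{r+1}$ be the output of `Tournament` with the score $v_r\cdot\bar Z$.
> 3. Run `Margin` with the last worker and return its output $\hat f$.

The algorithm is non-redundant. Steps 1 and 2 use at most $T/2$ labels and $O(dT)$ arithmetic operations.

## Best worker selection

### Sample complexity results

**Theorem 1.** *Suppose $T\ge\ell^C\Gamma$. With probability at least $1-\delta$, the output of `Boot_DAL` satisfies*
$$\mathrm{err}(\hat f)-\mathrm{err}(f^*)\le\ell^C\mu^{-\frac{1-\alpha}{\alpha}}\Big(\frac d{s_j^2T}\Big)^{\frac1{2\alpha}}\tag{4}$$
*for every $j$ with $T\ge\ell^CN/(j\mu^2s_j^2)$. In particular, for $\epsilon\le\mu$ and a larger constant $C'$, a budget $T\ge\ell^{C'}T^*(\epsilon)$ gives excess error at most $\epsilon$.*

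*Proof.* All uses of Lemmas 3 and 4 below succeed together with probability at least $1-\delta/2$. We may assume $n\ge C_1\ell^2\Gamma$, with $C_1$ as large as we need.

Consider a tournament whose score has cost $H=C\ell^2d/(I\mu^2)$ for some $I\in[\sqrt d,d]$. Let $j$ attain $\Psi(I)$. Since $\Psi(I)\le\Gamma$,
$$n\mu^2s_j^2\ge C_1\ell^2\big(I+Nd/(jI)\big).$$
The second term on the right makes the loss in Lemma 4 at most $s_j/2$. The first term then shows that the winner's skill $\sigma$ satisfies $n\mu^2\sigma^2\ge2C_*\ell^2I$.

By Lemma 3(a), this applies to step 1 with $I=\sqrt d$. By Lemma 3(b), if it applies to one tournament with $I$, it applies to the next with $\min\{2I,d\}$. So the last tournament has a score of cost $C\ell^2/\mu^2$, and its winner satisfies
$$\sigma\ge s_j-C\ell\sqrt{N/(j\mu^2n)}\quad\text{for all }j.$$
For the ranks in the statement this gives $\sigma\ge s_j/2$, and Lemma 2 yields (4).

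For the last claim, take the $j$ that attains $\Psi(L)=(L+N/j)/(\mu^2s_j^2)$. The right side of (4) is then at most $\ell^{C-C'/2\alpha}\mu(d/L)^{1/2\alpha}\le\epsilon$. □

As an example, let $N=d$ and keep $\mu,\epsilon$ constant. Take one worker of skill $1$ and give the rest skill $d^{-1/4}$. Searching for the expert by self-scores costs $d^{3/2}$. So does training on ordinary workers, and so does the overhead $\sum_i\Delta_i^{-2}$. In contrast, $\Psi(I)\asymp\min\{d^2/I,\sqrt d\,I\}$ on $[\sqrt d,d]$, so $T^*\asymp d^{5/4}$.

### Comparison with the agreement-based bound

The bound of Liu and Wang is printed as $\tilde O\big((s_1\mu_0)^{-(1-\alpha)/\alpha}(d/\hat T)^{1/2\alpha}\big)$, where $\hat T$ is the reduced budget. Its prefactor needs two corrections.

- The constant in Wang and Singh's theorem is that of Lemma 1(a). It has order $\mu$ rather than $\mu_0$.
- That theorem measures excess error against the worker's answers. This is $s_1$ times the true excess error.

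Theorem 2 below, with $N=1$, shows that both corrections are necessary for streams of polynomial length. The corrected bound is (4) with $j=1$ and $\hat T$ in place of $T$.

Redundancy does help on some crowds, for instance when $\mu$ is tiny and two workers are very accurate. This benefit is easy to keep.

**Corollary 1.** *A redundant variant of `Boot_DAL` retains Theorem 1. It also attains (4) with $j=1$, with probability at least $1-\delta$, whenever $T\ge\ell^CN/(s_1s_2)^2$.*

*Proof.* Send $\lfloor T/2N\rfloor$ samples to all workers and pick the pair that agrees most often. We have $\mathbb E[Y^{(i)}Y^{(i')}]=s(i)s(i')$. Under the stated condition, Hoeffding's inequality shows that the chosen pair has skill product at least $s_1s_2/2$. Its weaker member has skill at most $s_2$, so its stronger member has skill at least $s_1/2$.

Run `Boot_DAL` on the remaining budget. In step 3, send each query to a uniform choice among this pair and the worker from step 2. The mixture acts as one worker whose skill is at least a third of the largest of the three. □

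The gaps of Liu and Wang satisfy
$$\Delta_i=\frac{(s_1-s_i)\sum_{k\ne1,i}s_k}{2(N-1)}\le\frac{s_1s_2}2.$$
Their overhead is therefore at least $2N/(s_1s_2)^2$. Up to logarithmic factors, Corollary 1 covers every case in which their corrected bound is informative.

## Lower bounds

From here on the learner reads at most $M$ samples, and $\ell=10+\log(dNTM)$. The stream length of `Boot_DAL` keeps this quantity polylogarithmic.

**Theorem 2.** *Let $X\sim\mathcal N(0,\mathrm{Id})$, $0<\epsilon\le c\mu$ and $\mu\le\max\{d^{-\gamma/2},\ell^{-C}\}$. Fix any skills $s_1\ge\dots\ge s_N$. Consider a learner that knows these numbers and $\mu,\alpha$, and has budget $T\le\ell^{-C}T^*(\epsilon)$. Assume that the learner is non-redundant or that $s_2=0$.*

*Then there are an $\eta$ satisfying (2) and an assignment of the skills to the workers for which the learner's excess error exceeds $\epsilon$ with probability at least $3/4$.*

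The condition on $\mu$ always holds in the model of Liu and Wang. The output classifier need not be linear.

**Corollary 2.** *In this parameter range, consider all learners, redundant or not, with $\log M$ polylogarithmic. In the worst case over crowds of $N$ workers with best skill $s_1$, the label complexity is*
$$\tilde\Theta\bigg(\frac{d(\mu/\epsilon)^{2\alpha}+N\sqrt d}{\mu^2s_1^2}\bigg).$$

*Proof.* Taking $j=1$ in (1) gives $T^*\le(L+N\sqrt d)/(\mu s_1)^2$. If $s_2=0$, the choices $I=L$ and $I=\sqrt d$ give $T^*\ge\max\{L,N\sqrt d\}/(\mu s_1)^2$. Apply Theorems 1 and 2. □

### Collected skill

We draw the instance from a prior and the assignment $\pi$ of skills uniformly at random. We may then take the learner to be deterministic. Let $P_\pi$ be the law of its history given $\pi$.

Under either assumption of Theorem 2, each sample reaches at most one worker of positive skill. All other answers are independent fair coins.

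Let $\mathcal F_t$ be generated by $x_1,\dots,x_t$ and the answers before step $t$, and let $\mathcal F_{M+1}$ be the full history. Write $\mathrm{KL}_\tau$ for the divergence on $\mathcal F_\tau$. We use the chain rule together with the fact that $\pm1$ variables with means $a,b$ have divergence at most $(a-b)^2/(1-b^2)$.

The *collected skill* $K_t$ is the sum of $s(i)^2$ over all requests made in steps $1,\dots,t$. Let $K_t^U$ be the part due to workers in a set $U$. We show that learning requires much collected skill, and that collecting it takes many requests.

A *prior* is a random unit vector $W$ with a function $g_W:\mathbb R^d\to[-1,1]$. It defines the instance
$$2\eta_W(x)-1=\mathrm{sgn}(W\cdot x)\max\{|g_W(x)|,\psi(x,W)\},$$
which satisfies (2). Call the prior *$b$-hard* if:

- (H1) With probability at least $1-10^{-3}$, we have $2\eta_W-1=g_W$ at all $M$ samples.
- (H2) At each $x$, either $g_W(x)$ does not depend on $W$, or $|g_W(x)|\le b$ for all $W$.
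- (H3) Each fixed classifier has excess error at most $\epsilon$ with prior probability at most $e^{-10d}$.

**Lemma 5.** *If the prior is $b$-hard and $b^2K\le d$, the learner succeeds with probability at most $0.14+\Pr[K_M>K]$.*

*Proof.* By (H1), at a cost of $10^{-3}$ we may generate the answers from $g_W$. Stop just before the answers that would take the collected skill above $K$.

Compare with the law in which $g_W(x)$ is replaced by $0$ wherever it depends on $W$. By (H2), the joint laws of $W$ and the stopped history have divergence at most $b^2K\le d$. Under the second law the history is independent of $W$. So by (H3), success without stopping has probability at most $e^{-10d}$. By data processing, its probability under the first law is at most $(d+\log2)/(10d)<0.135$. □

Call the prior *$(K,\kappa)$-concealing* if the following holds. Take any $\pi$ and any set $U$ such that $s(i)^2\le K/(2T)$ for all $i\notin U$. Then there are laws $\tilde P_\pi$ and $Q$ on histories such that:

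- (C1) $\tilde P_\pi$ is within total variation $10^{-3}$ of $P_\pi$.
- (C2) $Q$ is unchanged when skills are permuted inside $U$.
- (C3) $\mathrm{KL}_\tau(\tilde P_\pi\|Q)\le\kappa\,\tilde{\mathbb E}_\pi K^U_{\tau-1}+10^{-3}$ for every stopping time $\tau$ with $K_{\tau-1}\le K$.

**Lemma 6.** *Suppose the prior is $(K,\kappa)$-concealing, $\kappa K\ge1$, and*
$$T\le\frac{10^{-5}}\ell\,V,\qquad V:=\min_j\frac{K+N/(j\kappa)}{s_j^2}.$$
*Then $\Pr[K_M>K]\le0.1$.*

*Proof.* We use a swapping argument, as in bandit lower bounds (Simchowitz *et al.* 2017).

Call rank $j$ *strong* if $Ts_j^2>K/2$. For such $j$, the hypothesis gives $Ts_j^2\le2\cdot10^{-5}N/(\ell j\kappa)$. Since $\kappa K\ge1$, fewer than $N/4$ ranks are strong. Summing the harmonic series gives
$$\sum_{j\text{ strong}}s_j^2\le2\cdot10^{-5}\,\frac N{\kappa T}.\tag{5}$$
Fewer than $N/4$ ranks receive more than $4T/N$ requests in expectation. So each strong $j$ can be given its own partner $j'$ that is not strong and receives at most $4T/N$ expected requests. Let $U$ be the set of workers at strong ranks and partner ranks.

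Let $n_j(t)$ count the requests to rank $j$ through step $t$. Define
$$D_t=10\kappa\sum_{j\text{ strong}}s_j^2n_j(t),\qquad D'_t=10\kappa\sum_{j\text{ strong}}s_j^2n_{j'}(t).$$
Let $\tau$ be the first $t$ with $D_t+D'_t>1$, or $M+1$ if there is none. Put $Z=\min\{D_\tau,1\}$ and $Z'=\min\{D'_\tau,1\}$. Since $s_{j'}\le s_j$,
$$10\kappa K^U_{\tau-1}\le\min\{1,Z+Z'\}.$$
Workers outside $U$ contribute at most $K/2$ in total, so $K_{\tau-1}\le K$. Hence $K_M>K$ implies $\tau\le M$ and $Z+Z'\ge1$.

For a variable $Z\in[0,1]$, the Donsker–Varadhan inequality applied to $\pm Z$ gives
$$\mathbb E_PZ\le2\mathbb E_QZ+\mathrm{KL}(P\|Q),\qquad\mathbb E_QZ\le2\mathbb E_PZ+2\mathrm{KL}(P\|Q).$$
Let $\pi'$ be obtained from $\pi$ by swapping every strong worker with her partner. This leaves $U$, $Q$ and $\tau$ unchanged, and it exchanges $Z$ and $Z'$ as functions of the history. Apply the first inequality to $\tilde P_\pi$ and the second to $\tilde P_{\pi'}$. Averaging over $\pi$ and using (C3),
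$$\tilde{\mathbb E}Z\le4\tilde{\mathbb E}Z'+5\big(\tfrac1{10}\tilde{\mathbb E}[Z+Z']+10^{-3}\big).$$
Thus $\tilde{\mathbb E}[Z+Z']\le10\tilde{\mathbb E}Z'+0.01$. By (5) and the choice of partners, $\mathbb EZ'\le8\cdot10^{-4}$. Two uses of (C1) now give $\Pr[K_M>K]\le0.029$. □

### Two hard priors

Say that a prior *certifies* the value $V$ of Lemma 6 if it is $b$-hard and $(K,\kappa)$-concealing, with $b^2K\le d$ and $\kappa K\ge1$. By Lemmas 5 and 6, a learner with $T\le10^{-5}V/\ell$ then fails with probability at least $3/4$.

**Lemma 7.** *Some prior certifies a value of at least $\ell^{-C}\Psi(L)$.*

**Lemma 8.** *For each $C_0$ there is $C_2$ with the following property. Suppose $T\ge d\ell^{-C_0}$, $d\ge\ell^{C_2}$ and $\mu\le\ell^{-C_2}$. Then for each $I\in[\sqrt d,d]$, some prior certifies a value of at least $\ell^{-C_2}\Psi(I)$.*

Lemma 8 is the main step. Its difficulty is that the learner may question a candidate first and later use weak workers to check her answers. We choose a label function that is a linear function plus a fast square wave. The linear part of all weak answers can be generated from one Gaussian hint, revealed at the start. The square wave is too oscillatory to be predicted.

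*Proof of Theorem 2.* By Lemma 7, there is $C_0$ such that the learner fails whenever $T\le\ell^{-C_0}\Psi(L)$. So assume $T>\ell^{-C_0}\Psi(L)\ge\ell^{-C_0}d$.

From (1), $\Gamma\le\sqrt d\,\Psi(d)\le\sqrt d\,\Psi(L)$. For $C>C_0$, the hypothesis $T\le\ell^{-C}T^*$ therefore forces $T^*=\Gamma$ and $\sqrt d>\ell^{C-C_0}$. When $C$ is large enough, this and the assumption on $\mu$ give the conditions of Lemma 8. Apply that lemma at the $I$ that attains $\Gamma$. The failure probability is at least $3/4$ on average, and hence for some instance and assignment. □

## Conclusion

Formula (1) gives the label complexity of non-redundant doubly active learning for every crowd, up to logarithmic factors. Its worst case is optimal among all learners. Two questions remain open here. We do not determine the crowd-by-crowd complexity when redundancy is allowed. Also, as in the earlier work, the last phase minimizes the empirical 0/1 loss, so only the worker selection is shown to run in polynomial time.

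## Supplementary material

We use the following facts about an isotropic log-concave $X$ (Lovász and Vempala 2007, Section 5). For a unit vector $u$, the projection $u\cdot X$ has density at most $1$, and $\Pr[|u\cdot X|>t]\le e^{1-t}$. Every two-dimensional marginal has density at least an absolute constant $c_0$ on the disc of radius $1/9$. We also use that marginals of log-concave functions are log-concave.

### Proof for Lemma 1

Let $w,w'$ be unit vectors at angle $\theta$. We claim that with probability at least $c\theta$,
$$w\cdot X\ge c\theta,\qquad w'\cdot X\le-c\theta,\qquad\|X\|\le C\sqrt d.\tag{6}$$

Fix a plane containing $w$ and $w'$. Let $q$ be the marginal density on it, and let $q_1\le q$ be the marginal of the density restricted to $\|x\|\le C\sqrt d$. Then $q_1$ is log-concave, and $\int(q-q_1)\le C^{-2}$ by Markov's inequality.

Suppose $q_1(z)<c_0/2$ at some $z$ with $\|z\|\le1/18$. The set $\{q_1\ge c_0/2\}$ is convex, so it misses an open half of the disc of radius $1/18$ around $z$. On that half-disc $q-q_1\ge c_0/2$, which is impossible for large $C$. So $q_1\ge c_0/2$ on the disc of radius $1/18$.

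Now take the middle third of the wedge $\{w\cdot z>0>w'\cdot z\}$, between radii $1/36$ and $1/18$. Its area is at least $c\theta$. On it, $|w\cdot z|$ and $|w'\cdot z|$ are at least $\sin(\theta/3)/36$. This proves the claim.

On the event (6), both $\psi(X,w)$ and $\psi(X,w')$ are at least $c\mu\theta^\gamma$. The excess error of $f$ is $\mathbb E[|2\eta-1|\mathbf 1\{f\ne f^*\}]$, which gives (a).

At each point of (6), any classifier disagrees with $w$ or with $w'$. So its two excess errors sum to at least $c\mu\theta^{1+\gamma}$, which gives (c).

For (b), note that $w^*\cdot v^*=\mathbb E[|2\eta-1|\,|w^*\cdot X|]$, and use (6) with $w=w^*$ and $w'=-w^*$. □

### Proof for Lemma 2

This is the tipping-point argument of Wang and Singh (2016), with the dependence on $\sigma$ and $\mu$ made explicit.

The error against the worker's answers is $\mathrm{err}_\sigma=\sigma\,\mathrm{err}+(1-\sigma)/2$. Let $\mathcal W_k$ be the feasible set in round $k$. A vector $w\in\mathcal W_k$ disagrees with $w_{k-1}$ outside the band only if $|(w-w_{k-1})\cdot X|>3\ell^2r_k$. This has probability at most $e^{1-3\ell^2}\le r_k/T$.

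The band has probability at most $6\ell^2r_k$. Inside it, the VC inequality bounds all deviations of the empirical error by $C\sqrt{(d+\ell)E/T}$. So with probability at least $1-\delta/4$, for all $k$,
$$\mathrm{err}_\sigma(w_k)\le\inf_{\mathcal W_k}\mathrm{err}_\sigma+r_k\lambda,\qquad\lambda=C\ell^4\sqrt{d/T}.\tag{7}$$

Let $k$ be the last round with $w^*\in\mathcal W_k$. It exists because $r_1=4$. Each later feasible set contains the previous iterate, so summing (7) gives
$$\sigma\big(\mathrm{err}(w_E)-\mathrm{err}(w^*)\big)\le2r_k\lambda.$$
If $k<E$, then $\theta(w_k,w^*)>r_k/2$. Lemma 1(a) and (7) then give $r_k\le C(\lambda/\sigma\mu)^{1/\gamma}$. If $k=E$, the same bound holds because $r_E\le8\cdot2^{-\ell^2}\le CT^{-1/2\gamma}$. The excess error is thus at most $C\mu(\lambda/\sigma\mu)^{1/\alpha}$, as claimed.

Finally, every band has probability at least $c2^{-E}$. Markov's inequality bounds the number of samples read by $CT2^E/\delta=e^{O(\ell^2)}$, except with probability $\delta/4$. □

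### Proof for Lemma 7

In the remaining proofs, $R=10\sqrt\ell$ and $B_0=\mu(4R)^\gamma$. The present construction adapts those of Castro and Nowak (2008) and Wang and Singh (2016).

Let $\theta=C_3(\epsilon/\mu)^{1-\alpha}$ with $C_3$ large. Since $\epsilon\le c\mu$, we may assume $\theta\le1$. Let $G$ be uniform in the unit ball of $e_1^\perp$, and let $W$ be the unit vector along $e_1+\theta G$. With $u=\sqrt d\,x/\|x\|$, set
$$g_W(x)=\begin{cases}\min\{1,B_0\theta^\gamma\}\,\mathrm{sgn}(W\cdot x),&|u_1|\le R\theta,\\ \min\{1,B_0\}\,\mathrm{sgn}(u_1),&|u_1|>R\theta.\end{cases}$$

Except with probability $4Me^{-R^2/2}$, all samples have $|u_1|\le R$ and $|G\cdot u|\le R$. At such a sample $g_W$ has the sign of $W\cdot x$. Also $\sqrt d|\phi|\le2|W\cdot u|$, which is at most $4R\theta$ in the first case and $4R$ in the second. So (H1) holds. Condition (H2) holds with $b=B_0\theta^\gamma$.

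Two points of the prior satisfy $\theta(W,W')\ge\theta\|G-G'\|/2$. By Lemma 1(c), for large $C_3$ the values of $G$ on which a fixed classifier succeeds have diameter at most $e^{-20}$. Their probability is at most $e^{-20(d-1)}\le e^{-10d}$, which is (H3).

Let $\tilde P_\pi$ generate the answers from $g_W$. Let $Q$ do the same, except that workers in $U$ flip fair coins. Conditioning on $W$ and using the chain rule gives (C3) with $\kappa=B_0^2$.

Take $K=d/(B_0\theta^\gamma)^2$. Then $b^2K=d$ and $\kappa K\ge1$. Moreover $K+N/(j\kappa)=B_0^{-2}(C_3^{-2\gamma}L+N/j)$, so $V\ge\ell^{-C}\Psi(L)$. □

### A diffuse posterior predicts poorly

Let $\nu_0$ be the uniform law on the unit sphere, and let $p=\lceil10\ell\rceil$. Write $\hat f_r$ for the coefficients of $f$ in the orthonormal Hermite basis $(H_r)$.

**Lemma 9.** *There is an absolute constant $C_4$ with the following property. Let $\nu\le e^k\nu_0$ be a measure of mass at most one. Suppose $k\ge p$ and $\rho:=C_4\sqrt{k/d}\le1/(4p)$. For an odd $f:\mathbb R\to[-1,1]$, put $F(x)=\int f(w\cdot x)\,\nu(dw)$. Then, for standard Gaussian $x$,*
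$$\Pr[|F(x)|>4p\rho]\le2e^{-p},\qquad\mathbb EF(x)^2\le\sum_{r\le p}\hat f_r^2+\rho^p.$$

*Proof.* For a unit vector $u$ and $1\le r\le p$, Hölder's inequality and the sub-Gaussian moments of $\nu_0$ give
$$\|u\cdot w\|_{L^r(\nu)}\le\|u\cdot w\|_{L^k(\nu)}\le e\,\|u\cdot w\|_{L^k(\nu_0)}\le\rho.$$
Let $F_r$ be the degree-$r$ Hermite component of $F$. It vanishes for even $r$. Since $\mathbb E[H_r(w\cdot x)H_r(w'\cdot x)]=(w\cdot w')^r$,
$$\|F_r\|_2^2=\hat f_r^2\iint(w\cdot w')^r\,d\nu\,d\nu.$$
Hence $\|F_r\|_2^2\le\hat f_r^2\rho^r$ for $r\le p$, and $\|F_{>p}\|_2^2\le\rho^p$. This proves the second claim.

In degree one we have the better bound $\|F_1\|_2\le\|\int w\,d\nu\|\le\rho$. Gaussian hypercontractivity states that $\|F_r\|_p\le p^{r/2}\|F_r\|_2$. Therefore
$$\|F_{\le p}\|_p\le\sqrt p\,\rho+\sum_{r\ge3}(p\rho)^{r/2}\le1.1\,p\rho.$$
Markov's inequality gives $\Pr[|F_{\le p}|>3p\rho]\le e^{-p}$ and $\Pr[|F_{>p}|>\rho]\le\rho^{p-2}\le e^{-p}$. □

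### Proof for Lemma 8

**The prior.** Write $[z]_a$ for $z$ clipped to $[-a,a]$. Let $W\sim\nu_0$ and $g_W(x)=g(W\cdot x)$, where
$$g(z)=B_0\big(R[z]_R+h(z)\big),\qquad h(z)=\mathrm{sgn}\sin(Rz).$$
Hiding a signal in high Hermite degrees is a device from computational lower bounds (Song *et al.* 2021; Diakonikolas and Kane 2022).

The function $g$ is odd. It satisfies $g(z)\ge B_0$ for $z>0$, because $h(z)=1$ when $z<3/R$ and $R[z]_R\ge3$ otherwise. Also $|g|\le B:=2R^2B_0$. Set
$$\beta=\frac I{\ell^{C_1}},\qquad K=\frac I{\ell^{2C_1}B^2},\qquad\kappa=\frac{\ell^{2C_1}B^2I}d.$$
We choose $C_1$ large in terms of $C_0$, and then $C_2$ large in terms of $C_1$ and $\alpha$. In particular $B\le1/4$ and $\beta\ge20\ell$. We have $B^2K\le d$, $\kappa K=I^2/d\ge1$, and
$$V=\ell^{-2C_1}(\mu/B)^2\,\Psi(I)\ge\ell^{-C_2}\Psi(I).$$

Call a sample *typical* if $\|x\|\ge\sqrt d/2$ and $|W\cdot x|\le R$. All $M$ samples are typical except with probability $10^{-4}$. At a typical sample $\psi(x,W)\le B_0$, so (H1) holds. Condition (H2) holds with $b=B$. By Lemma 1(c) and $\epsilon\le c\mu$, a fixed classifier succeeds only on a cap of angular radius $e^{-20}$. This gives (H3).

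It remains to prove concealment. Fix $\pi$ and $U$.

**Step 1: generating the weak answers from a hint.** We split one Gaussian vector into adaptively chosen measurements. Related simulations appear in differential privacy (Smith and Thakurta 2022).

Draw a hint $S_1\sim\mathcal N(\beta W,\beta\,\mathrm{Id})$ and independent standard normals $\zeta_1,\dots,\zeta_M$. Put $J_1=\beta\,\mathrm{Id}$.

Suppose step $t$ asks a worker outside $U$ with skill $s>0$. Put $a_t=2Bs\,x_t$, and reset $a_t=0$ if $J_t-a_ta_t^\top$ is not positive definite. Define
$$\xi_t=a_t^\top J_t^{-1}S_t+(1-a_t^\top J_t^{-1}a_t)^{1/2}\zeta_t,\qquad o_t=[\xi_t/(4R)]_{1/2},$$
$$S_{t+1}=S_t-\xi_ta_t,\qquad J_{t+1}=J_t-a_ta_t^\top.$$
At all other steps, set $o_t=0$ and leave $S$ and $J$ unchanged.

Under both $\tilde P_\pi$ and $Q$, the variables $S_1$ and $\zeta$ have the law just described. A worker of skill $s>0$ answers with the following mean.

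| | worker in $U$ | worker outside $U$ |
|---|---|---|
| $\tilde P_\pi$ | $s\,g(W\cdot x_t)$ | $o_t+sB_0h(W\cdot x_t)$ |
| $Q$ | $0$ | $o_t$ |

Workers of skill zero flip fair coins. The law $Q$ does not use the skills in $U$, so (C2) holds.

Condition on $W$, the stream, and the earlier values of $\xi$ and answers. We claim that then $S_t\sim\mathcal N(J_tW,J_t)$. If this holds at $t$, then $\xi_t\sim\mathcal N(a_t\cdot W,1)$ and $\mathrm{Cov}(S_t,\xi_t)=a_t$. So $S_{t+1}$ is independent of $\xi_t$ and has law $\mathcal N(J_{t+1}W,J_{t+1})$. The answer depends on $S_t$ only through $\xi_t$, which completes the induction.

Next we show that resets are rare. A standard Gaussian matrix with $d$ columns and at most $T$ rows has norm at most $\sqrt d+\sqrt T+z$, except with probability $e^{-z^2/2}$. Take $z^2=4T\ell$ and a union bound over the at most $M^T$ sets of $\min\{T,M\}$ samples. Except with probability $e^{-10}$, every set of at most $T$ samples has $\|\sum x_tx_t^\top\|\le C(d+T\ell)$. Since $s^2\le K/(2T)$ outside $U$, the vectors $a_t$ before resetting then satisfy
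$$\Big\|\sum_ta_ta_t^\top\Big\|\le CB^2K(d/T+\ell)\le C\beta\ell^{-C_1}(\ell^{C_0}+\ell)<\beta.$$
So no reset occurs.

At a typical sample $|a_t\cdot W|\le R/2$, so clipping changes the mean of $o_t$ by at most $e^{-R^2/2}$. The unclipped mean is $sB_0R\,(W\cdot x_t)$. The answer's conditional mean is therefore within $e^{-R^2/2}$ of $s\,g(W\cdot x_t)$. Coupling step by step bounds the total variation by $10^{-4}+e^{-10}+Me^{-R^2/2}$. This proves (C1).

**Step 2: the posterior stays diffuse.** Reveal $S_1$ and $\zeta$ at the start, which can only increase the divergence in (C3). Each $o_t$ is now known before the answer at step $t$. Let $\nu_t$ be the posterior of $W$ at that moment under $\tilde P_\pi$. It is independent of $x_t$.

At a step $u$ that asks a worker of skill $s>0$, let $y_u$ be her answer, and write its mean as $o_u+e_u(W)$. Then $|e_u|\le sB$. Define
$$\Lambda_t(w)=e^{S_1\cdot w-\beta/2}\prod_{u<t}\frac{1+y_u(o_u+e_u(w))}{1+y_uo_u},\qquad\bar\Lambda_t=\int\Lambda_t\,d\nu_0,$$
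where the product runs over such steps. This is the likelihood ratio against the law in which $S_1\sim\mathcal N(0,\beta\,\mathrm{Id})$ and the answers have means $o_u$. Hence $d\nu_t/d\nu_0=\Lambda_t/\bar\Lambda_t$ and $\tilde{\mathbb E}[1/\bar\Lambda_t]\le1$.

At $w=W$, the first factor has mean $e^\beta$. Each later factor has conditional mean $1+e_u^2/(1-o_u^2)\le e^{2s^2B^2}$. So
$$\tilde{\mathbb E}\big[\Lambda_t(W)\,e^{-\beta-2B^2K_{t-1}}\big]\le1.$$
Put $k=4\beta$, so that $k\ge\beta+2B^2K+20\ell$. Let $\nu'_t$ be the restriction of $\nu_t$ to the set where its density is at most $e^k$, and let $\delta_t$ be the mass removed. Two applications of Markov's inequality give
$$\tilde{\mathbb E}\big[\delta_t\mathbf 1\{K_{t-1}\le K\}\big]=\tilde P_\pi\Big[\frac{\Lambda_t(W)}{\bar\Lambda_t}>e^k,\ K_{t-1}\le K\Big]\le2e^{-10\ell}.\tag{8}$$

**Step 3: the divergence.** Let $\bar g_t$ and $\bar h_t$ be the $\nu_t$-averages of $g(w\cdot x_t)$ and $h(w\cdot x_t)$. The chain rule gives
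$$\mathrm{KL}_\tau(\tilde P_\pi\|Q)\le\tilde{\mathbb E}\sum_{t<\tau}\Big[(K^U_t-K^U_{t-1})\,\bar g_t^2+\tfrac43\bar h_t^2\Big].\tag{9}$$
Replacing $\nu_t$ by $\nu'_t$ changes each average by at most $\delta_t$. Lemma 9 applies to $\nu'_t$, because $\rho^2=4C_4^2\ell^{-C_1}I/d$. For large $C_1$ this gives both $\rho\le1/(4p)$ and $32p^2\rho^2\le I/d$.

For the square wave, use $h(z)=\frac4\pi\sum_{q\text{ odd}}\sin(qRz)/q$. For a standard normal $z$ and $\omega>0$,
$$|\mathbb E[e^{\mathrm i\omega z}H_r(z)]|=\frac{\omega^re^{-\omega^2/2}}{\sqrt{r!}}\le2^{r/2}e^{-\omega^2/4}.$$
It follows that $\sum_{r\le p}\hat h_r^2\le8\cdot2^pe^{-R^2/2}\le e^{-10\ell}$. The second bound of Lemma 9 and (8) now give
$$\tilde{\mathbb E}\big[\bar h_t^2\mathbf 1\{K_{t-1}\le K\}\big]\le8e^{-10\ell}.$$
The first bound of Lemma 9, applied to $g/B$, shows that
$$\bar g_t^2\le32B^2p^2\rho^2+2\delta_t\le\kappa+2\delta_t$$
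except with probability $2e^{-10\ell}$. Also $\bar g_t^2\le1$ always.

On $\{t<\tau\}$ we have $K_{t-1}\le K$, and each increment of $K^U$ is at most one. Substituting these bounds into (9) and using (8),
$$\mathrm{KL}_\tau(\tilde P_\pi\|Q)\le\kappa\,\tilde{\mathbb E}K^U_{\tau-1}+20Me^{-10\ell}.$$
The last term is below $10^{-3}$. This proves (C3) and the lemma. □
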